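# Counting on the Frontier: A Short Proof of the Limit Theorem for Pareto Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegel, Di Gennaro, So and Yang (2026) determined the exact asymptotics of the covering numbers of a smooth Pareto front. We give a short, self-contained proof of their theorem. We write the rescaled covering number as the integral of a local count, estimate that count at a single point, and apply Fatou's lemma. No piecewise linear model of the front and no theory of covering densities is needed. Since the argument uses only first derivatives at almost every point, it also extends to arbitrary subsets of arbitrary Pareto fronts.

## 1 Introduction

When models are scored on $K$ benchmarks, the undominated score vectors form a Pareto front. The Pareto covering number counts how many of them are needed to match all others up to an additive error $t$. Wegel et al. (2026) use it to bound the sample complexity of transfer learning. Their main technical result, Theorem 1 of their paper, says that it grows like $t^{-(K-1)}$ times the integral of an explicit function of the normal vector.

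Their proof, the only one we know of, rests on nine lemmas and a proposition. It cuts the front into almost flat pieces, controls the distortion of distance and volume on each piece, and bounds the cost of the seams. It then treats each flat piece through periodic coverings by simplices. This suggests a question:

> *Can the limit be read off from the front one point at a time?*

Limits of this type have a long history. For Jordan measurable sets in a linear space they go back to Kolmogorov and Tikhomirov (1959, Theorem IX); see Groemer (1963) for general convex bodies. They were extended to Riemannian manifolds (Gruber, 1993) and to rectifiable sets (Anderson et al., 2021; Cohn and Salmon, 2021). Cieliebak and Cieliebak (2026) prove covering inequalities on Finsler manifolds by localization. The usual route is to prove the flat theorem for general sets and then transfer it through local charts, as Wegel et al. do.

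We avoid both stages by using the order structure of the front. It provides one global chart. It prevents distant points from covering each other at small scales. It also bounds the number of centers needed per grid cell by one, which lets Fatou's lemma handle all null sets and all questions of uniformity.

Our contributions are as follows:

- We prove the theorem of Wegel et al. at full strength and with the same constant, using two elementary lemmas (Section 2 and Appendix A).
- We show that the same argument removes all regularity assumptions on the front and on the covered set (Section 3).

**Borrowed ideas.** Wegel et al. observed that Pareto balls on a flat front are simplices. The bound of one center per cell is the grid argument of Papadimitriou and Yannakakis (2000), which Wegel et al. also use for their worst-case bound. Lemma 2 is an instance of Fekete's subadditivity argument in several variables (see Capobianco, 2019). Bounding a limit by zooming in at typical points is familiar from the calculus of variations (Fonseca and Müller, 1992).

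## 2 Problem Setting and Pareto Covering Numbers

Write $\mathbf r\preceq\mathbf r'$ if $r_k\le r'_k$ for all $k$, and let $\mathbf 1$ be the all-ones vector of the appropriate dimension. The only property of a Pareto front $\mathfrak R\subset[0,1]^K$ that we need is that no two distinct points of it are comparable under $\preceq$.

**Definition 1 (Pareto cover).** Let $d(\mathbf r,\mathbf r')=\max_k(r_k-r'_k)$. A *$t$-Pareto cover* of $A\subset\mathfrak R$ is a set $S\subset A$ such that each $\mathbf r\in A$ satisfies $d(\mathbf s,\mathbf r)\le t$ for some $\mathbf s\in S$. The least size of such a set is $N_{\mathrm{Par}}(t,A)$.

Put $m=K-1$. Let $\mathscr H$ be the $m$-dimensional Hausdorff measure, normalized to agree with Lebesgue measure on $\mathbb R^m$. We assume $K\ge2$, since for $K=1$ the front is one point and Theorem 1 holds with $C_1=1$.

### 2.1 The Limiting Distribution

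**Assumption 1 (Nice Pareto front).** The front $\mathfrak R$ is a compact smooth $m$-dimensional submanifold with boundary. Its interior carries a smooth unit normal field $\mathbf n$ whose coordinates all exceed some $\eta>0$.

**Theorem 1 (Wegel et al., 2026).** *There is a constant $C_K$, depending only on $K$, with the following property. If $\mathfrak R$ satisfies Assumption 1 and the boundary $\partial A$ of $A\subset\mathfrak R$, taken relative to $\mathfrak R$, is $\mathscr H$-null, then*

$$\lim_{t\to0}\,t^{K-1}N_{\mathrm{Par}}(t,A)=\mu(A):=\int_A\beta(\mathbf n)\,\mathrm d\mathscr H,\qquad \beta(\mathbf n)=C_K\frac{\prod_{k=1}^Kn_k}{(\mathbf 1\cdot\mathbf n)^{K-1}}.$$

**Proof outline of Theorem 1.** The full proof is in Appendix A. We drop the last coordinate and tile $\mathbb R^m$ by cubes of side $Lt$. For fixed $L$ and $t\to0$, the tile containing a given point shrinks to that point. Covering it then amounts to covering a cube of side $L$ by translates of a right-angled simplex with legs $(\mathbf 1\cdot\mathbf n)/n_k$, $k\le m$ (Lemma 1). For large $L$, the cost per unit volume is $C_K$ divided by the product of the legs (Lemma 2). Fatou's lemma integrates this pointwise statement.

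### 2.2 Discussion

**The constant.** Our $C_K$ is defined by an infimum over boxes and satisfies $m!\le C_K\le m^m$. Wegel et al. obtain the value $m!\,\theta_K$, where $\theta_K$ is the periodic translative covering density of a simplex. The proof does not need this identity, but we check it in Appendix B.1.

**Comparison with the original proof.** Each component of the original argument is replaced as follows.

| Wegel et al. (2026) | This paper |
|---|---|
| Finitely many tangent charts, with distortion and Jacobian bounds | One projection and a first-order expansion at one point |
| Global comparison of Pareto and Euclidean distance | Monotonicity of the graph |
| Lattices, periodic densities and the volume of the simplex | Tiling a box by boxes and rescaling the axes |
| Extension to Jordan measurable sets; estimates for seams and boundary layers | Fatou's lemma |

## 3 Beyond Nice Pareto Fronts

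Let $P:\mathbb R^K\to\mathbb R^m$ drop the last coordinate. Every Pareto front $\mathfrak R\subset[0,1]^K$ lies on the graph of the function

$$g(x)=\inf\big(\{1\}\cup\{r_K:\mathbf r\in\mathfrak R,\ P\mathbf r\preceq x\}\big),\qquad x\in\mathbb R^m,$$

which is non-increasing with respect to $\preceq$. Every real function on $\mathbb R^m$ that is monotone in this sense is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix, 1987).

**Theorem 2 (Arbitrary fronts).** *For every Pareto front $\mathfrak R\subset[0,1]^K$ and every $A\subset\mathfrak R$,*

$$\lim_{t\to0}\,t^{m}N_{\mathrm{Par}}(t,A)=C_K\int_{\overline{P(A)}}\frac{\prod_{k=1}^ma_k(x)}{(1+\mathbf 1\cdot a(x))^{m}}\,\mathrm dx,\qquad a=-\nabla g.$$

The proof is in Appendix B.2, and Theorem 1 does not depend on it. On a nice front, the change of variables in Appendix A.1 turns the right-hand side into $\mu(\overline A)$. The hypothesis on $\partial A$ therefore serves only to ensure that $\mu(\overline A)=\mu(A)$.

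## 4 Conclusion

The asymptotics of Pareto covering numbers follow from monotonicity, differentiability almost everywhere, and subadditivity on boxes. Fatou's lemma gives no rate of convergence. A rate under quantitative smoothness assumptions would be a useful next step, since the learning bounds of Wegel et al. involve a fixed positive scale $t$.

# Appendix

## A Proof of Theorem 1

We pass to a graph in A.1, state the two lemmas in A.2, and deduce the theorem in A.3. The lemmas are proved in A.4.

### A.1 The Pareto Front as a Graph

Two points with the same image under $P$ are comparable, so $P$ is injective on $\mathfrak R$. Hence $A$ is the graph of a function $g:E\to[0,1]$, where $E=P(A)\subset[0,1]^m$. Since no point of $A$ dominates another, $x\preceq y$ implies $g(x)\ge g(y)$.

For $s,y\in E$, say that $s$ *covers* $y$ at scale $t$ if

$$s\preceq y+t\mathbf 1\qquad\text{and}\qquad g(s)\le g(y)+t.\tag{1}$$

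Then $N_{\mathrm{Par}}(t,A)$ is the least number of points of $E$ that together cover $E$.

Let $A^\circ$ be the interior of $A$ in $\mathfrak R$, with the manifold boundary of $\mathfrak R$ removed, and let $U=P(A^\circ)$. The set $\overline A\setminus A^\circ$ lies in the union of $\partial A$ and the manifold boundary, so it is $\mathscr H$-null. As $P$ is Lipschitz and $\overline E=P(\overline A)$, it follows that

$$\overline E\setminus U\ \text{ is Lebesgue null.}\tag{2}$$

Since $n_K>0$, the inverse function theorem shows that $U$ is open and that $g$ is smooth on $U$. The usual formulas for a graph give $a:=-\nabla g=(n_1,\dots,n_m)/n_K$ and $\mathrm d\mathscr H=\mathrm dx/n_K$. For $x\in U$ and $k\le m$, define

$$\ell_k(x)=\frac{1+\mathbf 1\cdot a(x)}{a_k(x)}>1,\qquad \rho(x)=\frac{C_K}{\ell_1(x)\cdots\ell_m(x)},\tag{3}$$

with $C_K$ from Lemma 2 below. Set $\rho=0$ outside $U$. On $U$ we have $\ell_k=(\mathbf 1\cdot\mathbf n)/n_k$, and thus $\rho=\beta(\mathbf n)/n_K$. Therefore

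$$\int_{\mathbb R^m}\rho\,\mathrm dx=\mu(A^\circ)=\mu(A).\tag{4}$$

### A.2 Simplex Coverings

For $\ell\in(0,\infty)^m$, let $\Delta(\ell)=\{z\succeq0:\sum_kz_k/\ell_k\le1\}$ be the right-angled simplex with legs $\ell_k$. The first lemma locates all points that can cover a given point.

**Lemma 1 (Possible centers).** *Let $E\subset\mathbb R^m$, and let $g:E\to\mathbb R$ be non-increasing. Suppose that $g$ is differentiable at an interior point $x$ of $E$ and that $a=-\nabla g(x)$ has positive coordinates. Let $\Delta=\Delta(\ell(x))$ with $\ell(x)$ as in (3), and fix $L>0$ and $\varepsilon\in(0,1)$. For all sufficiently small $t$, every $y$ with $\|y-x\|_\infty\le Lt$ lies in $E$ and satisfies*

$$y+t\mathbf 1-(1-\varepsilon)t\Delta\ \subset\ \{s\in E: s\text{ covers }y\text{ at scale }t\}\ \subset\ y+t\mathbf 1-(1+\varepsilon)t\Delta.$$

Let $F(L,\ell)$ be the least number of translates of $\Delta(\ell)$ whose union contains $[0,L]^m$.

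**Lemma 2 (Covering a large cube).** *There is a constant $C_K\in[m!,m^m]$ such that, for all $\ell\in(0,\infty)^m$,*

$$\lim_{L\to\infty}\frac{F(L,\ell)}{L^m}=\frac{C_K}{\ell_1\cdots\ell_m}.$$

### A.3 Main Proof of Theorem 1

Let $t$ run through an arbitrary sequence tending to zero.

**Step 1: Writing the count as an integral.** For an integer $L\ge2$, tile $\mathbb R^m$ by half-open cubes of side $Lt$, and let $Q(x)$ be the tile containing $x$. For a tile $Q$, let $M_t(Q)$ be the least number of points of $E$, not necessarily in $Q$, that cover $E\cap Q$.

We have $M_t(Q)\le L^m$. Indeed, split $Q$ into $L^m$ cells of side $t$. In each cell that meets $E$, pick a point of $E$ at which $g$ is within $t$ of its infimum on that cell. By (1), this point covers all points of $E$ in the cell.

Combining covers of the tiles gives $N_{\mathrm{Par}}(t,A)\le\sum_QM_t(Q)<\infty$. Let $S_t\subset E$ be a cover of $E$ of least size, and define the step functions

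$$u_{L,t}(x)=\frac{|S_t\cap Q(x)|}{L^m},\qquad v_{L,t}(x)=\frac{M_t(Q(x))}{L^m}.$$

Each tile has volume $(Lt)^m$, so

$$\int u_{L,t}\,\mathrm dx=t^mN_{\mathrm{Par}}(t,A)\le\int v_{L,t}\,\mathrm dx.\tag{5}$$

For $t\le1/L$, the function $v_{L,t}$ is bounded by the indicator of $[-1,2]^m$.

**Step 2: The count at one point.** We claim that, for almost every $x$,

$$\limsup_{L\to\infty}\,\limsup_{t\to0}\,v_{L,t}(x)\ \le\ \rho(x)\ \le\ \liminf_{L\to\infty}\,\liminf_{t\to0}\,u_{L,t}(x).\tag{6}$$

If $x\notin\overline E$, then $Q(x)$ misses $E$ for small $t$, and all three terms vanish. By (2), it remains to treat $x\in U$. Write $\ell=\ell(x)$, $\Delta=\Delta(\ell)$, $Q=Q(x)$ and $c=2\max_k\ell_k$. Fix $L>2c$, put $\varepsilon=1/L$, and take $t$ small enough for Lemma 1. The lemma then applies to every $y\in Q$.

*Upper bound.* The tile $Q$ lies in a union of at most $F(L/(1-\varepsilon),\ell)$ sets of the form $s-t\mathbf 1+(1-\varepsilon)t\Delta$, each of which meets $Q$. If such a set contains $y\in Q$, the first inclusion of Lemma 1 shows that $s\in E$ and that $s$ covers $y$. Hence

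$$M_t(Q)\le F\Big(\frac{L}{1-\varepsilon},\ell\Big).$$

*Lower bound.* Let $Q'\subset Q$ be the closed concentric cube of side $(L-2c)t$. Each $y\in Q'$ lies in $E$, so some $s\in S_t$ covers it. The second inclusion of Lemma 1 gives $y\in s-t\mathbf 1+(1+\varepsilon)t\Delta$. In particular $\|s-y\|_\infty<ct$, so $s\in Q$. Thus $Q'$ lies in a union of $|S_t\cap Q|$ translates of $(1+\varepsilon)t\Delta$, and

$$|S_t\cap Q|\ge F\Big(\frac{L-2c}{1+\varepsilon},\ell\Big).$$

By Lemma 2, both right-hand sides equal $(\rho(x)+o(1))L^m$ as $L\to\infty$. This proves (6).

**Step 3: Integration.** Apply Fatou's lemma to $u_{L,t}\ge0$, first in $t$ and then in $L$. Apply its reverse form in the same way to $v_{L,t}$, using the integrable bound from Step 1. With (5) and (6), we get

$$\liminf_{t\to0}\,t^mN_{\mathrm{Par}}(t,A)\ \ge\ \int\liminf_{L\to\infty}\,\liminf_{t\to0}\,u_{L,t}\,\mathrm dx\ \ge\ \int\rho\,\mathrm dx,$$

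$$\limsup_{t\to0}\,t^mN_{\mathrm{Par}}(t,A)\ \le\ \int\limsup_{L\to\infty}\,\limsup_{t\to0}\,v_{L,t}\,\mathrm dx\ \le\ \int\rho\,\mathrm dx.$$

By (4), the limit exists and equals $\mu(A)$. ∎

### A.4 Technical Proofs

**Proof of Lemma 1.** Put $h=1+\mathbf 1\cdot a$, so that $\Delta=\{z\succeq0:a\cdot z\le h\}$. Write $s=y+t(\mathbf 1-z)$. The first condition in (1) then reads $z\succeq0$.

For $z\in2\Delta$, both $y$ and $s$ are within a fixed multiple of $t$ from $x$, so they lie in $E$ when $t$ is small. Expanding $g(s)$ and $g(y)$ at $x$ gives, uniformly over these $y$ and $z$,

$$g(s)-g(y)-t=t\,(a\cdot z-h)+o(t).$$

For small $t$, this is negative whenever $a\cdot z\le(1-\varepsilon)h$, which proves the first inclusion. It is likewise positive whenever $a\cdot z=(1+\varepsilon)h$.

Now let $s\in E$ be any point with $z\succeq0$ and $a\cdot z>(1+\varepsilon)h$. Scale $z$ down to a vector $z'$ with $a\cdot z'=(1+\varepsilon)h$, and put $s'=y+t(\mathbf 1-z')$. Then $s\preceq s'$, so $g(s)\ge g(s')>g(y)+t$. Hence $s$ does not cover $y$, which proves the second inclusion. ∎

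**Proof of Lemma 2.** For $w\in(0,\infty)^m$, let $G(w)$ be the least number of translates of $\Delta(\mathbf 1)$ whose union contains the box $\prod_k[0,w_k]$. Define

$$C_K=\inf_w\frac{G(w)}{w_1\cdots w_m}.$$

The simplex $\Delta(\mathbf 1)$ has volume $1/m!$ and contains $[0,1/m]^m$, so $m!\le C_K\le m^m$.

Rescaling the axes shows that $F(L,\ell)=G(L/\ell_1,\dots,L/\ell_m)$. Therefore, for every $w$,

$$C_K\prod_k\frac L{\ell_k}\ \le\ F(L,\ell)\ \le\ G(w)\prod_k\Big\lceil\frac{L}{\ell_kw_k}\Big\rceil.$$

The left inequality follows from the definition of $C_K$. The right one follows by covering the box with sides $L/\ell_k$ by boxes with sides $w_k$. Divide by $L^m$, let $L\to\infty$, and take the infimum over $w$. ∎

## B Deferred Proofs

### B.1 The Value of the Constant

Recall that $\theta_K$ is the infimum of the densities of periodic coverings of $\mathbb R^m$ by translates of $\Delta(\mathbf 1)$. Repeating an optimal covering of the box with sides $w$ gives a periodic covering of density at most $G(w)/(m!\prod_kw_k)$. Thus $m!\,\theta_K\le C_K$.

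Conversely, in a periodic covering of density $\delta$, at most $(m!\,\delta+o(1))L^m$ translates meet $[0,L]^m$. Thus $C_K\le m!\,\delta$, and so $C_K=m!\,\theta_K$.

### B.2 Proof of Theorem 2

Let $E=P(A)$, and let $g:\mathbb R^m\to[0,1]$ be the function from Section 3. Let $U$ consist of the points of $\overline E$ at which $g$ is differentiable and $\overline E$ has Lebesgue density one. The density theorem and the theorem of Chabrillac and Crouzeix give (2). Put $\rho=C_K\prod_ka_k/(1+\mathbf 1\cdot a)^m$ on $U$, and $\rho=0$ elsewhere. Steps 1 and 3 used no regularity, so it suffices to prove (6) for $x\in U$.

Extend definition (1) to all $s,y\in\mathbb R^m$. Fix a large $L$ and put $\varepsilon=1/L$. For each fixed $R$, density one implies that $\operatorname{dist}(y,E)=o(t)$ uniformly over $\|y-x\|_\infty\le Rt$. Together with differentiability at $x$, this shows that, for small $t$, each such $y$ has a point $y'\in E$ with

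$$\|y-y'\|_\infty\le\varepsilon t\qquad\text{and}\qquad|g(y)-g(y')|\le\varepsilon t.\tag{7}$$

Exchanging $y$ and $y'$, as a center or as a covered point, increases the scale needed in (1) by at most $\varepsilon t$.

**Case 1: All $a_k(x)$ are positive.** We keep the notation of Step 2, and apply Lemma 1 with domain $\mathbb R^m$ and with $2L$ in place of $L$.

At scale $(1-\varepsilon)t$, the upper bound argument covers $Q$ by at most $F(L/(1-\varepsilon)^2,\ell)$ points of $\mathbb R^m$, all within $O(t)$ of $x$. Moving these points into $E$ by (7) gives a cover at scale $t$.

In the other direction, (7) shows that $S_t$ covers all of $Q$ at scale $(1+\varepsilon)t$. The lower bound argument applies at this scale, with $Q'$ of side $(L-4c)t$. Hence

$$M_t(Q)\le F\Big(\frac{L}{(1-\varepsilon)^2},\ell\Big),\qquad |S_t\cap Q|\ge F\Big(\frac{L-4c}{(1+\varepsilon)^2},\ell\Big),$$

and Lemma 2 yields (6).

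**Case 2: Some $a_k(x)$ vanishes.** Then $\rho(x)=0$, so only the first inequality in (6) needs proof. Fix $T>0$. Put $\ell_k=T$ where $a_k=0$, and define the other legs by (3).

The simplex $\Delta(\ell)$ is bounded and lies in $\{z\succeq0:a\cdot z\le1+\mathbf 1\cdot a\}$. The proof of the first inclusion in Lemma 1 used nothing else about $\Delta$. The upper bound of Case 1 therefore still holds, and gives

$$\limsup_{L\to\infty}\,\limsup_{t\to0}\,v_{L,t}(x)\le\frac{C_K}{\ell_1\cdots\ell_m}.$$

The right-hand side tends to zero as $T\to\infty$. ∎
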